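# On the Guaranteed Power of Combinatorial Voter Control in Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** In combinatorial voter control, an agent adds or deletes whole bundles of voters. Overlaps between bundles are known to make his task computationally hard. We ask whether they can also make it futile. Fix two candidates in a Plurality election. The *swing* of a set of bundled voters is the sum of two gains for the same candidate: the best gain in margin from adding bundles when these voters are unregistered, and the best gain from deleting bundles when they are registered.

Suppose that bundles have at most $b$ voters, and that $n$ voters remain after cancelling opposing voters who lie in exactly the same bundles. We show that a budget of $k\le n/(16b(\log_2 b+4))$ bundles always yields a swing of at least $\lfloor k/((1+o(1))\log_2 b)\rfloor$. As $b\to\infty$, this is optimal including the leading constant, even for symmetric bundles. With unlimited budget, the swing is always $\Omega(n/(b\log^2 b))$ and can be $O(n/(b\log b))$. Moreover, a cheapest way to move the margin by at least a fixed amount can be found in polynomial time, provided that either direction is accepted. As a by-product, the $\mu$ monomials of a Boolean function have a hitting set of size $O(\log^3\mu)$, which improves the $O(\log^5\mu)$ bound of Knop, Lovett, McGuire, and Yuan.

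## 1 Introduction

Bartholdi, Tovey, and Trick [1] distinguished two ways in which an election can withstand control. A successful action may be hard to compute, or it may not exist at all. Bulteau et al. [2] studied the first kind of protection for voters who come in *bundles*, so that persuading a voter $x$ persuades a whole set $\kappa(x)$. Kellerhals et al. [7] showed that such bundles make Plurality control intractable already for two candidates. This holds for adding and for deleting voters, and for constructive and destructive goals.

We study the second kind of protection. Protection against one type of action is easy to obtain. If every bundle containing a supporter of candidate $p$ also contains that supporter's own opposing partner, then adding bundles never helps $p$. Deleting bundles, however, may then help $p$ a great deal. Since the model of [7] allows both actions on the same kind of bundles, it suggests the following question.

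> Can the bundles overlap in such a way that neither adding nor deleting them has much effect on the margin?

There is a trivial way to achieve this. Two opposing voters who lie in exactly the same bundles always move together, so we cancel such pairs. Overlaps permit much more intricate cancellation, through inclusion and exclusion. We determine how much protection this can give. Until the budget becomes very large, bundles of size at most $b$ can raise the price of one point to about $\log_2 b$ bundles, and no further. For unlimited budget, we determine the guaranteed effect up to a factor of $O(\log b)$.

**Related Work.** The work on combinatorial voter control [2, 7] concerns the complexity of given instances. We are not aware of earlier bounds on the effect that control is guaranteed to have with overlapping bundles. Agents who combine several types of control were studied by Faliszewski, Hemaspaandra, and Hemaspaandra [5].

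The closest mathematical work is by Knop, Lovett, McGuire, and Yuan [8]. They consider multilinear polynomials with $\mu$ monomials that take $s$ values on the Boolean cube, and show that the monomials have a hitting set of size $O(s^4\log^5\mu)$. In our setting, this gives a swing of order $(n/(b\log^5 n))^{1/4}$ for unlimited budget. Their proof converts a fractional packing of monomials into disjoint blocks at a quadratic loss. It then lowers the degree by a restriction and applies the degree bound of Nisan and Szegedy [12]. We keep the last two steps but avoid the conversion. Byramji et al. [3] point to a better bound on such fractional packings as a way of improving [8], and our Theorem 3 provides one. For degree in place of the logarithm of the number of monomials, fractional packings were handled by Kulkarni and Tal [9].

We borrow three further ideas. Roth and Benedek [14] use the fact that a nonzero sparse polynomial is nonzero at a point with few zero coordinates. Testing the range of a sparse sum $f$ through the product $\prod_a(f-a)$ appears in the work of Gur and Tamuz [6] and of Williams [15], who sums the square of this product over the cube. Our extremal example is built from the sink function of Chattopadhyay, Mande, and Sherif [4].

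**Paper Outline.** Section 2 fixes notation, and Section 3 states the problem and the main theorem. Section 4 shows that few bundles suffice to realize an available shift. Section 5 shows that a large shift is available. Section 6 gives the extremal construction, and Section 7 gives algorithms. Section 8 lists open questions. Some proofs are deferred to the Appendix.

## 2 Preliminaries

All logarithms written $\log$ have base two. We write $[P]$ for the indicator of a statement $P$.

**Populations.** Every voter has a favorite candidate, who receives one point from him. We fix two candidates $p$ and $g$, and allow any number of other candidates. The *margin* is the score of $p$ minus the score of $g$. Let $\chi(v)=1$ for a $p$-voter, $\chi(v)=-1$ for a $g$-voter, and $\chi(v)=0$ otherwise.

A *population* is a finite voter set $X$ with a bundling function $\kappa\colon X\to2^X$ such that $x\in\kappa(x)$ for all $x$. Voter $x$ *leads* the bundle $\kappa(x)$. Throughout, the integer $b$ is an upper bound on the bundle sizes. The population is *symmetric* if its bundles are the closed neighborhoods of an undirected graph on $X$. It is *disjoint* if any two bundles are equal or disjoint. As in [7], for $S\subseteq X$ we put
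$$\kappa(S)=\bigcup_{x\in S}\kappa(x),\qquad \mathsf{gap}(S)=\sum_{v\in\kappa(S)}\chi(v).$$

**Types.** The *type* of a voter $v$ is the nonempty set $L(v)=\{x\in X\mid v\in\kappa(x)\}$. For $M\subseteq X$, let $c_M$ be the sum of $\chi(v)$ over all voters of type $M$. The *effective size* of the population is
$$n=\sum_M|c_M|.$$
It counts the $p$- and $g$-voters that remain after opposing voters of equal type are cancelled in pairs. For all $x\in X$ and all $Z\subseteq S\subseteq X$, the definitions give
$$\sum_{M\ni x}|c_M|\le b,\tag{1}$$
$$\mathsf{gap}(S)-\mathsf{gap}(S\setminus Z)=\sum_{v\in\kappa(S)}\chi(v)\,[L(v)\cap S\subseteq Z].\tag{2}$$

**Polynomials.** Every function $f\colon2^U\to\mathbb R$ on the subsets of a finite set has a unique expansion $f(Z)=\sum_{M\subseteq U}c_M[M\subseteq Z]$. This is its multilinear polynomial. Its *monomials* are the nonempty sets $M$ with $c_M\neq0$.

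A *packing* assigns nonnegative weights to nonempty sets so that the sets containing any given element have total weight at most one. Let $\tau^*(f)$ be the largest total weight of a packing of the monomials of $f$. Let $\tau(f)$ be the smallest size of a *hitting set*, that is, a set meeting all monomials. We use two classical facts.

- **Markov's inequality** (see [12]). If a real univariate polynomial $q$ of degree at most $d$ maps $[0,1]$ into an interval of length $R$, then $|q'(0)|\le d^2R$.
- **Lovász's bound** [10]. If every element lies in at most $\Delta\ge1$ monomials, then $\tau(f)\le(1+\ln\Delta)\,\tau^*(f)$.

## 3 Central Problem

If the voters in $X$ are unregistered, adding the bundles of $S$ changes the margin by $\mathsf{gap}(S)$. If they are registered, deleting these bundles changes it by $-\mathsf{gap}(S)$. This duality underlies the reduction from deleting to adding in [7, Proposition 1]. We measure the two actions together by
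$$\mathsf{swing}_k=\max_{|S|\le k}\mathsf{gap}(S)+\max_{|S|\le k}\bigl(-\mathsf{gap}(S)\bigr),$$
and write $\mathsf{swing}$ when the budget $k$ is unlimited. The associated computational problem is the following.

> **Combinatorial Two-Sided Control (C-Two-Sided)**
> **Input:** A population $(X,\kappa)$ and integers $r\ge1$ and $k\ge0$.
> **Question:** Is there a set $S\subseteq X$ with $|S|\le k$ and $|\mathsf{gap}(S)|\ge r$?

Disjoint populations serve as a baseline. Their types are their bundles, so $\mathsf{swing}=n$. Choosing up to $k$ unbalanced bundles and separating them by sign gives $\mathsf{swing}_k\ge\min\{k,n\}$.

**Our Contributions.** The main theorem describes how far overlaps can lower this baseline. Put
$$\lambda=\log b+\log\log(2b)+4.$$

**Theorem 1.**

(i) *Every population with bundle sizes at most $b$ and effective size $n$ satisfies, for all $k$,*
$$\mathsf{swing}_k\ \ge\ \min\left\{\left\lfloor\frac k\lambda\right\rfloor,\ \frac{n}{16\,b\,(\log b+4)^2}\right\}.$$

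(ii) *Let $b\ge8$ and $d=\lfloor\log b\rfloor-2$. There are symmetric populations with bundle sizes at most $b$ and arbitrarily large effective size $n$ that satisfy, for all $k$,*
$$\mathsf{swing}_k\ \le\ \min\left\{\left\lfloor\frac kd\right\rfloor,\ \frac{4n}{b\,d}\right\}.$$

For $k\le n/(16b(\log b+4))$, the first term attains the minimum in (i). Since $\lambda/d\to1$ as $b\to\infty$, the worst-case price of a point in this range is $(1+o(1))\log b$ bundles. Table 1 collects the bounds.

| Population | Budget $k\le n/(16b(\log b+4))$ | Unlimited budget | References |
|---|---|---|---|
| every disjoint one | at least $k$ | exactly $n$ | above |
| every one | at least $\lfloor k/\lambda\rfloor$ | $\Omega(n/(b\log^2b))$ | Thm 2, Cor 2 |
| symmetric example | at most $\lfloor k/d\rfloor$ | $O(n/(b\log b))$ | Thm 4 |

**Table 1.** The swing for effective size $n$ and bundle sizes at most $b$, where $b\ge8$.

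On the algorithmic side, C-Two-Sided is polynomial-time solvable for every fixed $r$ (Theorem 5). For $r$ up to a constant multiple of $n/(b\log^2b)$, a randomized polynomial-time algorithm finds $O(r\log^2b)$ bundles that shift the margin by at least $r$ in one of the two directions (Theorem 6).

**Relations to the four problem variants.** The swing does not tell us which direction is available. It nevertheless has consequences for the problems of [7], and for an agent with a prescribed favorite who may use both actions.

**Corollary 1.** *Let $(X,\kappa)$ be a population.*

(i) *Suppose that $X$ is the unregistered voter set of one election and belongs to the registered voters of another. Let $p$ lead $g$ by $a\ge0$ and $a'\ge0$ points, respectively. If $a+a'<\mathsf{swing}_k$, then destructive control against $p$ with budget $k$ succeeds by adding in the first election or by deleting in the second.*

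(ii) *Suppose that $X$ is unregistered and contains at least as many $p$-voters as $g$-voters. An agent with unlimited budget who may first add and then delete bundles can increase the margin by at least $\mathsf{swing}/2$.*

*Proof.* If both attempts in (i) fail, then $-a\le\mathsf{gap}(S)\le a'$ whenever $|S|\le k$, and so $\mathsf{swing}_k\le a+a'$. For (ii), take $S$ with $|\mathsf{gap}(S)|\ge\mathsf{swing}/2$. If its gap is nonnegative, add $\kappa(S)$. Otherwise, add all of $X$ and delete $\kappa(S)$. ∎

With only two candidates, part (i) also gives constructive control for $g$.

## 4 Shifting the Margin with Few Bundles

In a prescribed direction, a single point can be arbitrarily expensive even for $b=3$. Take a cycle with one chord. Let every vertex be a $g$-voter with a singleton bundle, and let every edge be a $p$-voter bundled with its two ends. A positive gap requires more edges than vertices, and this forces the agent to buy every edge.

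If either direction is accepted, the price is bounded.

**Lemma 1.** *Let $D$ be a set of $s\ge1$ integers, and let $S\subseteq X$ be inclusion-minimal with $\mathsf{gap}(S)\notin D$. Then $|S|<s\lambda$.*

*Proof.* Let $\ell=|S|$. For $Z\subseteq S$, define
$$Q(Z)=\prod_{a\in D}\bigl(\mathsf{gap}(S\setminus Z)-a\bigr).$$
By minimality, $Q(Z)\ne0$ exactly when $Z=\emptyset$. Hence the expansion of $Q$ is
$$Q(Z)=Q(\emptyset)\sum_{M\subseteq S}(-1)^{|M|}[M\subseteq Z],$$
and all its $2^\ell$ coefficients are nonzero.

We can also expand $Q$ by substituting (2) and using $[M\subseteq Z]\,[M'\subseteq Z]=[M\cup M'\subseteq Z]$. Since the expansion is unique, every subset of $S$ is a union of at most $s$ of the sets $L(v)\cap S$ with $v\in\kappa(S)$. There are at most $\ell b$ such sets. Therefore
$$2^\ell\le\binom{\ell b+s}{s}\le\bigl(\mathrm e\,(\ell b/s+1)\bigr)^s.$$
With $u=\ell/s$, this reads $2^u/(ub+1)\le\mathrm e$.

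The left-hand side increases for $u\ge2$, so it suffices to show that the inequality fails at $u=\lambda$. Put $y=\log(2b)\ge1$. Since $\log y\le2(y-1)$, we have $\lambda+1=y+\log y+4\le5y$. Thus
$$\mathrm e\,(\lambda b+1)\le5\mathrm e\,by<16\,by=2^\lambda.\qquad∎$$

In particular, if $|\mathsf{gap}(S)|\ge r$ is achievable at all, then it is achievable with fewer than $(2r-1)\lambda$ bundles.

**Theorem 2.** *Every population satisfies $\mathsf{swing}_k\ge\min\{\lfloor k/\lambda\rfloor,\ \mathsf{swing}\}$.*

*Proof.* Assume $\mathsf{swing}_k<\mathsf{swing}$, and let $D=\{\mathsf{gap}(S)\mid |S|\le k\}$. Then $|D|\le\mathsf{swing}_k+1$, and some set has its gap outside $D$. A minimal such set has more than $k$ elements. Lemma 1 gives $k<(\mathsf{swing}_k+1)\lambda$. Since $\mathsf{swing}_k$ is an integer, the claim follows. ∎

## 5 Shifting the Margin with Unlimited Budget

For $S=X$, equation (2) becomes
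$$f(Z):=\mathsf{gap}(X)-\mathsf{gap}(X\setminus Z)=\sum_Mc_M[M\subseteq Z].\tag{3}$$
Thus $\mathsf{swing}=\max f-\min f$. We show that an integer polynomial whose monomials admit a heavy packing must have a long range. The first step is to find monomials that all push in the same direction.

**Lemma 2.** *Let $f\colon2^U\to\mathbb Z$ satisfy $f(\emptyset)=0$. From its list of coefficients and a packing of its monomials of total weight $W$, one can compute in polynomial time a packing of sets $B_1,\dots,B_t$ of total weight at least $W/2$ such that either all $f(B_i)\ge1$ or all $f(B_i)\le-1$.*

*Proof.* Move the weight of each monomial to an inclusion-minimal monomial contained in it. The result is again a packing. A minimal monomial $B$ has $f(B)=c_B\ne0$. Keep the sign that carries at least half of the weight. ∎

The sets $B_i$ may all intersect each other, and a union of several of them may contain many further monomials. The next lemma bounds these interactions. It does not depend on the size of the monomial, which matters because a voter can lie in arbitrarily many bundles. For a vector $a$ and an index set $I$, write $a^I=\prod_{i\in I}a_i$.

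**Lemma 3.** *Let $B_1,\dots,B_t\subseteq U$, and let $a_1,\dots,a_t\ge0$ satisfy $\sum_{i:\,x\in B_i}a_i\le1/2$ for every $x\in U$. For $M\subseteq U$ and $y\in\{0,1\}^t$, expand*
$$\Phi_M(y):=\Bigl[M\subseteq\bigcup_{i:\,y_i=1}B_i\Bigr]=\sum_{I\subseteq\{1,\dots,t\}}\varphi_{M,I}\,y^I.$$
*Then all $\varphi_{M,I}$ are integers, and $\sum_I|\varphi_{M,I}|\,a^I\le1$.*

*Proof.* For a multilinear polynomial $P=\sum_I\pi_Iy^I$, put $\|P\|=\sum_I|\pi_I|a^I$. This quantity is subadditive, and it is multiplicative on polynomials in disjoint sets of variables.

We use induction on $|M|$, for all families simultaneously. If $M=\emptyset$, then $\Phi_M=1$. Otherwise, choose $x\in M$ and renumber so that the sets containing $x$ are $B_1,\dots,B_s$. To cover $M$, one of these sets must be selected. Branching on the first selected one, much as in proofs of switching lemmas, gives
$$\Phi_M=\sum_{i=1}^s\Bigl(y_i\prod_{j<i}(1-y_j)\Bigr)\Psi_i,$$
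where $\Psi_i$ indicates that the selected sets among $B_{i+1},\dots,B_t$ cover $M\setminus B_i$. By induction, $\Psi_i$ has integer coefficients and $\|\Psi_i\|\le1$. Hence $\Phi_M$ has integer coefficients, and
$$\|\Phi_M\|\le\sum_{i=1}^sa_i\prod_{j<i}(1+a_j)=\prod_{i=1}^s(1+a_i)-1\le\mathrm e^{1/2}-1<1.\qquad∎$$

**Theorem 3.** *Let $f\colon2^U\to\mathbb Z$ have $\mu\ge1$ monomials. Put $R=\max f-\min f$ and $\tau^*=\tau^*(f)$. Then*
$$\tau^*\le16\,R\,\bigl(\log(\mu/\tau^*)+4\bigr)^2.$$

*Proof.* Note that $1\le\tau^*\le\mu$. We may subtract a constant from $f$ and change its sign. By Lemma 2, we may therefore assume that $f(\emptyset)=0$ and that there are sets $B_1,\dots,B_t$ with $f(B_i)\ge1$ and packing weights $w_i$ satisfying $\sum_iw_i\ge\tau^*/2$. Put $a_i=w_i/2$ and
$$F(y)=f\Bigl(\bigcup_{i:\,y_i=1}B_i\Bigr)=\sum_Mc_M\Phi_M(y).$$

First, we lower the degree of $F$. Let $d=\lceil\log(\mu/\tau^*)\rceil+3$. Call an index set $I$ *bad* if $|I|>d$ and $y^I$ has a nonzero coefficient in $F$. For every bad $I$, some monomial $M$ has $\varphi_{M,I}\ne0$, and hence $|\varphi_{M,I}|\ge1$. Summing Lemma 3 over the monomials gives
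$$\sum_{I\text{ bad}}a^I\le\mu.$$

Form a random index set $J$ by including each $i$ independently with probability $a_i/2$. Its expected size is at least $\tau^*/8$. The expected number of bad subsets of $J$ is
$$\sum_{I\text{ bad}}2^{-|I|}a^I\le\mu\,2^{-d-1}\le\tau^*/16.$$
Fix an outcome in which $|J|$ exceeds the number of bad subsets by at least $\tau^*/16$. Delete one index from each bad subset. The remaining set $J'$ has no bad subset, and $|J'|\ge\tau^*/16$.

Second, let $q(\theta)$ be the multilinear polynomial of $F$ evaluated at $y_i=\theta$ for $i\in J'$ and $y_i=0$ otherwise. Then $q$ has degree at most $d$. For $\theta\in[0,1]$, the value $q(\theta)$ is the expectation of $F$ under a product distribution, so it lies between $\min f$ and $\max f$. Since $f(\emptyset)=0$, the coefficient of $y_i$ in $F$ is $f(B_i)$. Markov's inequality now gives
$$\tau^*/16\le\sum_{i\in J'}f(B_i)=q'(0)\le d^2R.\qquad∎$$

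**Corollary 2.** *Every population satisfies $\mathsf{swing}\ge n/(16b(\log b+4)^2)$.*

*Proof.* Assume $n\ge1$, and take $f$ from (3). By (1), the weights $|c_M|/b$ form a packing. Hence $\tau^*\ge n/b\ge\mu/b$, and Theorem 3 yields
$$n/b\le\tau^*\le16\,(\log b+4)^2\,\mathsf{swing}.\tag{4}$$
∎

Theorem 2 and Corollary 2 together prove Theorem 1(i). At the cost of one more logarithm, $n/b$ can be replaced by a covering number, which may be much larger.

**Corollary 3.**

(i) *Let $G$ be a graph with maximum degree $\Delta\ge2$, domination number $\gamma$, and pairwise different closed neighborhoods. For every two-coloring of its vertices, there is a vertex set in whose closed neighborhood the two color counts differ by $\Omega(\gamma/\log^3\Delta)$.*

(ii) *If $f\colon2^U\to\{0,\dots,R\}$ has $\mu\ge2$ monomials, then $\tau^*(f)=O(R\log^2\mu)$ and $\tau(f)=O(R\log^3\mu)$.*

*Proof.* For (i), view the colored graph as a symmetric population with $b=\Delta+1$. The monomials in (3) are exactly the closed neighborhoods, so $\tau(f)=\gamma$. Combine Lovász's bound with the second inequality in (4), and take a set with $|\mathsf{gap}(S)|\ge\mathsf{swing}/2$. Part (ii) follows from Theorem 3 and Lovász's bound with $\Delta=\mu$. ∎

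For Boolean functions, part (ii) improves the bounds $O(\log^4\mu)$ and $O(\log^5\mu)$ of [8, Theorem 1.1 and its proof].

## 6 Protecting the Margin with Symmetric Bundles

We now construct populations in which the effects of the bundles cancel almost completely. Inclusion and exclusion make each point cost $d$ bundles. A tournament then ensures that, out of $2d+1$ possible points, at most one can be obtained at a time.

**Theorem 4.** *For all integers $d,t\ge1$, there is a symmetric two-candidate population with bundle sizes at most $2^{d+2}$ and effective size $t(2d+1)2^d$ such that $\mathsf{swing}_k=\min\{\lfloor k/d\rfloor,t\}$ for all $k$.*

*Proof.* We first treat $t=1$. Take the tournament on $\mathbb Z_{2d+1}$ with arcs from $i$ to $i+1,\dots,i+d$. Let $\mathrm{In}(i)$ and $\mathrm{Out}(i)$ be the sets of arcs entering and leaving $i$. Both have size $d$. There are two groups of voters.

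1. For every node $i$ and every $A\subseteq\mathrm{In}(i)$, there is a voter $v_{i,A}$. He supports $p$ if $|A|$ is odd and $g$ otherwise. The voters of node $i$ form a clique $K_i$ in the bundling graph.
2. For every arc $e$, there is a *couple* consisting of a $p$-voter and a $g$-voter, who are adjacent to each other. Both are adjacent to $v_{i,A}$ exactly when $e\in\mathrm{Out}(i)\cup A$.

There are no other edges. Bundles of the first group have at most $2^d+4d$ voters, and bundles of the second have $2+2^d+2^{d-1}$. Both numbers are at most $2^{d+2}$. The members of a couple have the same type and cancel. The voters $v_{i,A}$ have pairwise different closed neighborhoods, so the effective size is $(2d+1)2^d$.

Let $S$ be a set of voters, and let $E_S$ be the set of arcs whose couples meet $S$. The couples contribute nothing to $\mathsf{gap}(S)$. If $S$ meets $K_i$, or $E_S$ meets $\mathrm{Out}(i)$, then all of $K_i$ is covered and it contributes zero. Otherwise, its contribution is
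$$-\sum_{\substack{A\subseteq\mathrm{In}(i)\\A\cap E_S\ne\emptyset}}(-1)^{|A|}=\sum_{A\subseteq\mathrm{In}(i)\setminus E_S}(-1)^{|A|}=[\mathrm{In}(i)\subseteq E_S].$$

Two cliques cannot both contribute one, since the arc between their nodes would have to be both inside and outside $E_S$. Hence $\mathsf{gap}(S)\in\{0,1\}$, and gap one requires $|S|\ge d$. It is attained by choosing one member from each couple of $\mathrm{In}(0)$.

For general $t$, take $t$ disjoint copies. ∎

For $d=\lfloor\log b\rfloor-2$, we have $2^{d+2}\le b$ and $2^d>b/8$. Thus $t<4n/(bd)$, which proves Theorem 1(ii).

For unlimited budget, our two bounds differ by a factor of order $\log b$. Lowering the exponent two in Corollary 2 would have a consequence outside voting.

**Proposition 1.** *Let $\alpha>0$, and suppose that all populations satisfy $\mathsf{swing}=\Omega(n/(b\log^\alpha(2b)))$. Then every Boolean function of real degree $d$ has certificate complexity $O(d^{1+\alpha})$.*

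The best published upper bound that we know is $O(d^3)$ [11]. See [13] for a recent account and a quadratic lower bound.

## 7 Shifting the Margin in Polynomial Time

In a prescribed direction, even the first point is hard to find.

**Observation 1.** *Deciding whether a two-candidate population has a set $S$ with $\mathsf{gap}(S)\ge1$ is NP-hard.*

In contrast, the next theorem shows that a cheapest way of breaking a two-candidate tie by adding bundles, in favor of either candidate, can be computed efficiently. The bundle sizes are unrestricted here.

**Theorem 5.** *C-Two-Sided can be solved, and a solution found if one exists, in time $(|X|+1)^{4r+O(1)}$.*

*Proof.* We may assume $r\le|X|$. The function
$$Q(S)=\prod_{a=-r+1}^{r-1}\bigl(\mathsf{gap}(S)-a\bigr)^2$$
is nonnegative, and it is positive exactly when $|\mathsf{gap}(S)|\ge r$. Substitute
$$\mathsf{gap}(S)=\mathsf{gap}(X)-\sum_{v\in X}\chi(v)\,[S\cap L(v)=\emptyset].$$
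This expands $Q$ into at most $(|X|+1)^{4r-2}$ terms. Each is an integer of polynomial bit length times an indicator $[S\cap M=\emptyset]$.

For disjoint sets $S_0,S_1\subseteq X$, consider all $S$ with $S_1\subseteq S\subseteq X\setminus S_0$ and $|S|\le k$. If $M$ meets $S_1$, none of them avoids $M$. Otherwise, the number that avoid $M$ is
$$\sum_{0\le j\le k-|S_1|}\binom{|X\setminus(S_0\cup S_1\cup M)|}{j}.$$
We can therefore sum $Q(S)$ over these sets, term by term. The sum is positive exactly when one of them is a solution. Start with $S_0=S_1=\emptyset$. If the sum is positive, assign the voters one at a time to $S_0$ or $S_1$ so that it stays positive. ∎

The exponent presumably has to depend on $r$.

**Proposition 2.** *C-Two-Sided is W[1]-hard for the parameter $r+k$, even for two candidates and $b=4$.*

The shift guaranteed by Corollary 2 can nevertheless be found up to a constant factor. The algorithm spends a factor of $O(\log b)$ more bundles than the bound in Lemma 1. Put $\delta=\lceil2\log b\rceil+11$. We use the following algorithmic counterpart of Theorem 3, which is proved in the Appendix.

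**Lemma 4.** *Let $f(Z)=\sum_Mc_M[M\subseteq Z]$ be given by integer coefficients with $c_\emptyset=0$ and $\sum_M|c_M|\le N$, where $N$ is a positive integer. Let sets $B_i$ with rational packing weights $w_i$ be given such that*
$$A:=\Bigl|\sum_iw_if(B_i)\Bigr|\ge\frac N{2b}.$$
*Then a set $Z$ with $|f(Z)|\ge A/(16\delta^2)-1$ can be found in expected time polynomial in $N$ and the input size.*

**Theorem 6.** *Given a population and an integer $r$ with $1\le r\le n/(64b\delta^2)$, one can find in expected polynomial time a set $S$ with $|\mathsf{gap}(S)|\ge r$ and $|S|<48\delta^2r$.*

*Proof.* First, we ignore the size of $S$. Apply Lemma 2 to the function (3) and the weights $|c_M|/b$. This gives a packing with $A\ge n/(2b)$. Lemma 4 with $N=n$ finds a set $Z$ with
$$|\mathsf{gap}(X)-\mathsf{gap}(X\setminus Z)|\ge2r-1.$$
One of $X$ and $X\setminus Z$ therefore has absolute gap at least $r$. Call it $S$.

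Second, we shrink $S$. Remove single voters as long as the absolute gap stays at least $r$. Stop if $|S|<48\delta^2r$. Otherwise, by exchanging the roles of $p$ and $g$ if necessary, assume that $G=\mathsf{gap}(S)\ge r$. For $Z\subseteq S$, put
$$f_S(Z)=G-\mathsf{gap}(S\setminus Z).$$
By (2), this function has no constant term, and the absolute values of its coefficients sum to at most $N=b|S|$. Since no single voter can be removed, every $x\in S$ satisfies
$$f_S(\{x\})\ge G-r+1\ge G/r.$$
The singletons with weight one thus form a packing with $A\ge|S|G/r\ge N/b$. Lemma 4 finds $Z\subseteq S$ with $|f_S(Z)|\ge3G-1\ge2G$. Then $Z\ne\emptyset$ and $|\mathsf{gap}(S\setminus Z)|\ge G\ge r$. Replace $S$ by $S\setminus Z$ and repeat the second step. There are at most $|X|$ repetitions. ∎

## 8 Conclusion

Overlapping bundles can block adding or deleting completely, but they give only limited protection against both. In the budget range of Table 1, the worst-case price of a point is $(1+o(1))\log b$ bundles, and symmetric bundles already attain it.

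Three questions remain open. First, for unlimited budget we have only placed the guaranteed swing between $\Omega(n/(b\log^2b))$ and $O(n/(b\log b))$. Second, we do not know whether the term $\log\log(2b)$ in $\lambda$ is needed. Third, Lemma 1 promises solutions with $O(r\log b)$ bundles, whereas Theorem 6 uses $O(r\log^2b)$. It would be interesting to find the smaller solutions in time polynomial in both $|X|$ and $r$.

## References

1. J. J. Bartholdi III, C. A. Tovey, and M. A. Trick. How hard is it to control an election? *Mathematical and Computer Modelling*, 16(8–9):27–40, 1992.
2. L. Bulteau, J. Chen, P. Faliszewski, R. Niedermeier, and N. Talmon. Combinatorial voter control in elections. *Theoretical Computer Science*, 589:99–120, 2015.
3. F. Byramji, V. Jha, C. Kayal, and R. Mittal. Relations between monotone complexity measures based on decision tree complexity. arXiv:2406.07859, 2024.
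4. A. Chattopadhyay, N. S. Mande, and S. Sherif. The log-approximate-rank conjecture is false. *Journal of the ACM*, 67(4), 2020.
5. P. Faliszewski, E. Hemaspaandra, and L. A. Hemaspaandra. Multimode control attacks on elections. *Journal of Artificial Intelligence Research*, 40:305–351, 2011.
6. T. Gur and O. Tamuz. Testing Booleanity and the uncertainty principle. *Chicago Journal of Theoretical Computer Science*, 2013.
7. L. Kellerhals, V. Korenwein, P. Zschoche, R. Bredereck, and J. Chen. On the computational complexity of variants of combinatorial voter control in elections. arXiv:1701.05108, 2017.
8. A. Knop, S. Lovett, S. McGuire, and W. Yuan. Log-rank and lifting for AND-functions. In *Proc. STOC*, 2021. arXiv:2010.08994.
9. R. Kulkarni and A. Tal. On fractional block sensitivity. *Chicago Journal of Theoretical Computer Science*, 2016.
10. L. Lovász. On the ratio of optimal integral and fractional covers. *Discrete Mathematics*, 13:383–390, 1975.
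11. G. Midrijānis. Exact quantum query complexity for total Boolean functions. arXiv:quant-ph/0403168, 2004.
12. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.
13. C. Pabbaraju. Optimal unambiguous DNFs and Alon–Saks–Seymour. arXiv:2608.02533, 2026.
14. R. M. Roth and G. M. Benedek. Interpolation and approximation of sparse multivariate polynomials over GF(2). *SIAM Journal on Computing*, 20(2):291–314, 1991.
15. R. R. Williams. Limits on representing Boolean functions by linear combinations of simple functions: thresholds, ReLUs, and low-degree polynomials. In *Proc. CCC*, 2018.

# Appendix

## A Missing Proofs

### A.1 Proof of Proposition 1

Let $f$ be a Boolean function of degree $d\ge1$. After negating inputs and the output, it suffices to certify the input $\emptyset$ under the assumption $f(\emptyset)=0$. Setting the variables of a hitting set to zero is such a certificate.

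The Fourier coefficients of $f$ are multiples of $2^{-d}$, and their squares sum to at most one. Their absolute values therefore sum to at most $2^d$. In the expansion of a character of degree at most $d$, the absolute values of the coefficients sum to at most $3^d$. Hence $n:=\sum_M|c_M|\le6^d$.

For each monomial $M$, create $|c_M|$ voters, who support $p$ if $c_M>0$ and $g$ otherwise. For each variable $u$, create one $p$-voter and one $g$-voter. Let $B_u$ consist of these two voters and the voters of all monomials containing $u$. Every voter leads one of the bundles $B_u$ that contain him. In particular, the two voters of $u$ lead $B_u$.

This population has effective size $n$ and swing one. Its largest bundle has a size $b$ with $3\le b\le n+2$. The hypothesis gives $b=\Omega(n/d^\alpha)$. Thus some variable $u$ satisfies
$$\sum_{M\ni u}|c_M|=b-2\ge b/3=\Omega(n/d^\alpha).$$
Set $u$ to zero and repeat with the restricted function. Each round removes an $\Omega(d^{-\alpha})$ fraction of $\sum_M|c_M|$. After $O(d^{1+\alpha})$ rounds, no monomial remains. ∎

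### A.2 Proof of Observation 1

We reduce from Independent Set on cubic graphs, with target size $h\ge1$. Create two $g$-voters per vertex, one $p$-voter per edge, and $h-1$ further $g$-voters. The bundle $B_u$ of a vertex $u$ contains its two voters, the voters of its three edges, and all $h-1$ further voters. Every voter leads one of the bundles that contain him. In particular, the voters of $u$ lead $B_u$.

Let $T$ be a nonempty vertex set inducing $e(T)$ edges. Selecting its bundles gives the gap
$$3|T|-e(T)-2|T|-(h-1)=|T|-e(T)-h+1.$$
Deleting one end of each induced edge leaves an independent set of size at least $|T|-e(T)$. Hence the maximum of $|T|-e(T)$ is the independence number. A positive gap therefore exists exactly when there is an independent set of size $h$. ∎

### A.3 Proof of Proposition 2

We modify the reduction from Clique in [2, 7] so that gaps cannot be negative. Take a graph without isolated vertices and an integer $h\ge3$. Create one $g$-voter per vertex and two $p$-voters per edge. Both voters of an edge lead the bundle consisting of themselves and the two ends of the edge. Each vertex voter leads the bundle of some incident edge. Set $k=\binom h2$ and $r=h(h-2)$.

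A set of at most $k$ leaders selects $e\le k$ edges spanning some number $\nu$ of vertices. Its gap is $2e-\nu\ge0$. The edges of an $h$-clique give gap $r$.

Conversely, suppose $2e-\nu\ge r$. Then $e\le k$ implies $\nu\le h$. Also, $h(h-2)\le2e-\nu\le\nu(\nu-2)$ implies $\nu\ge h$. Thus $\nu=h$ and $e=\binom h2$, so the selected edges form a clique. ∎

### A.4 Proof of Lemma 4

We first note that $2^\delta\ge16b\delta^2$. Indeed, $2^{11}/11^2>16$, and $2^j/j^2$ grows by a factor of more than $\sqrt2$ in each step from $j=11$ on.

Put $a_i=w_i/2$. For $\theta\in[0,1]$, select each $B_i$ independently with probability $\theta a_i/2$, and let $Z_\theta$ be the union of the selected sets. Then
$$q(\theta):=\mathbb E f(Z_\theta)=\sum_Mc_M\sum_I\varphi_{M,I}\,a^I(\theta/2)^{|I|}=:\sum_jq_j\theta^j.$$
Lemma 3 gives $\sum_j2^j|q_j|\le N$. Moreover, $q_1=\sum_iw_if(B_i)/4$, so $|q_1|=A/4$.

Let $H$ be the maximum of $|q|$ on $[0,1]$. Discarding the terms of degree above $\delta$ changes $q$ by at most $N2^{-\delta-1}$ on this interval. Apply Markov's inequality to the truncated polynomial, and use $N\le2bA$:
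$$A/4\le\delta^2\bigl(2H+N2^{-\delta}\bigr)\le2\delta^2H+A/8.$$
Hence $H\ge A/(16\delta^2)$.

On $[0,1]$, we have $|q'|\le\sum_jj|q_j|\le N/2$. Thus some $\theta\in\{0,1/N,\dots,1\}$ satisfies
$$\mathbb E|f(Z_\theta)|\ge|q(\theta)|\ge H-1/2.$$
Let $T=A/(16\delta^2)-1$. If $T\le0$, any set $Z$ will do. Otherwise, since $|f|\le N$,
$$T+1/2\le\mathbb E|f(Z_\theta)|\le T+N\Pr\bigl[|f(Z_\theta)|\ge T\bigr].$$
A sample for this $\theta$ therefore succeeds with probability at least $1/(2N)$. We cycle through the $N+1$ values of $\theta$, drawing one sample for each, until a sample satisfies $|f(Z_\theta)|\ge T$. The expected number of samples is $O(N^2)$. ∎
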